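# On the optimality of causal forests for near-manifold and arbitrary covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariates lie on a smooth manifold, a causal forest can estimate a Lipschitz treatment effect at the rate set by the manifold dimension (Huo, Fan and Han, 2023). What if they only lie near a manifold, or have no geometric structure at all? For effects of Hölder order at most one, we determine the pointwise minimax risk, up to constants, for every covariate law and every sample size. A causal forest attains this risk without knowing the law. For covariates near a manifold, we find the minimax rate for effects of any smoothness and nuisance functions of order at most one. At all smoothness levels, we find how far the data may spread from the manifold before the manifold rate is lost. This distance can be polynomially smaller than in regression.

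## 1 Introduction

Let $(X_i,D_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,D,Y)$, where
$$X\in[0,1]^d,\qquad D\in\{0,1\},\qquad Y=Y(D),$$
and $Y(0),Y(1)$ are real potential outcomes. Write $\zeta$ for the law of $X$. The target is the conditional average treatment effect (CATE) at a point $x\in\operatorname{supp}\zeta$,
$$\tau(x)=\mathrm E[Y(1)-Y(0)\mid X=x].$$
The propensity score $e(y)=\mathrm P(D=1\mid X=y)$, the baseline $\mu_0(y)=\mathrm E[Y(0)\mid X=y]$ and $\tau$ have Hölder orders $\alpha$, $\beta$ and $\gamma$, respectively.

Optimal rates for this problem have been obtained under two kinds of hypotheses on $\zeta$.

- **(D) Density:** $\zeta$ has a Lebesgue density, usually bounded above and below.
- **(M) Manifold:** $\zeta$ has a regular density on a smooth $m$-dimensional manifold.

Under (M), Huo, Fan and Han (2023, Theorem 3.2) proved that a version of the causal forest (Athey and Imbens, 2016; Wager and Athey, 2018) has mean squared error (MSE) of order $n^{-2/(m+2)}$. Their theorem concerns $\alpha=\beta=\gamma=1$. It uses data-independent trees, at least of order $n$ of them, and a bandwidth that depends on $m$. They suggest that their findings should carry over to approximate manifolds. Earlier results on intrinsic dimension include Bickel and Li (2007), Kpotufe (2011) and Khosravi, Lewis and Syrgkanis (2019).

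Under (D), more is known when $\tau$ is smoother than the nuisance functions. Gao and Han (2020) treated propensity scores with no smoothness. Kennedy et al. (2024) proved a lower bound for general $(\alpha,\beta,\gamma)$ using a specially constructed design, and matched it when the density can be estimated well. Liu and Neykov (2026) extended this to global losses. Hou and Li (2026) established the same pointwise rate for the uniform design, and found the worst-case exponent over unknown densities bounded above and below.

These results concern one particular law or the worst law in a class. They do not say how hard the problem is for a given $\zeta$. In regression, that question is answered by the masses of the balls around $x$ (Gaïffas, 2005; Schmidt-Hieber and Zamolodtchikov, 2022). For the CATE, we show that the relevant quantity is the number of units near $x$ that have a very close neighbor. Our contributions are the following.

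1. For $\gamma\le1$ and all $\alpha,\beta>0$, we give a formula for the minimax risk that holds for **every** $\zeta$, $x$ and $n$, with no logarithmic factors. A forest that does not know $\zeta$ is within a constant factor of the best estimator that does (Theorem 3.1).
2. For covariates in a tube of any thickness $\sigma$ around an unknown manifold, with $\alpha,\beta\le1$ and any $\gamma$, the same forest is minimax. The rate has five regimes, one of which mixes the intrinsic and ambient dimensions (Theorem 3.2).
3. For all $\alpha,\beta,\gamma>0$, we give a necessary and sufficient condition for the rate $n^{-2\gamma/(2\gamma+m)}$ to be attainable on such a tube. The forest attains it whenever any estimator does, even with covariate-dependent splits (Theorem 3.3).

The rate of Huo, Fan and Han is the case $\alpha=\beta=\gamma=1$, $\sigma=0$.

**Paper organization.** Section 2 defines the forest and Section 3 states the main results. Section 4 gives the general upper and lower bounds behind them, and Section 5 lists what remains open. The appendix contains the proofs.

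## 2 Setup

Distances and diameters in $\mathbb R^d$ refer to the maximum norm $|\cdot|$, and $\mathbb B(y,t)$ is the closed ball. Put
$$s=(\alpha+\beta)\wedge\gamma .$$
Let $\ell\ge0$ be the smallest integer with $\{\alpha\wedge(\ell+1)\}+\{\beta\wedge(\ell+1)\}\ge s$. In particular, $\ell=0$ if $\gamma\le1$ or if $\alpha,\beta\le1$. A trial accuracy $\varepsilon\in(0,1]$ determines a bandwidth, a leaf diameter and a window:
$$h=\varepsilon^{1/\gamma},\qquad \delta=\varepsilon^{1/s}\le h,\qquad W=\mathbb B(x,h).\tag{2.1}$$

A tree is a recursive binary partition of $[0,1]^d$ into boxes. Its *$\delta$-leaves* are obtained by stopping each branch at the first node of diameter at most $\delta$. Each tree produces an estimate in three steps.

First, we center within leaves. Let $I=\{i:X_i\in W\}$. We regard $D$, $Y$ and any function of the covariates as vectors in $\mathbb R^I$, and multiply vectors entrywise. Consider the vectors that agree on each $\delta$-leaf with some polynomial of degree at most $\ell$. Let $\Pi$ be the orthogonal projection onto their orthogonal complement. It is block diagonal, with one block per leaf. Put $\hat N=\operatorname{tr}\Pi$.

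Second, we smooth across leaves. Let $\mathcal Q$ be the space of polynomials in $d$ variables of degree less than $\gamma$. Give it the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ for which the monomials in $y-x$ are orthonormal. Write $A_q=\Pi\operatorname{diag}(q)\Pi$, and let $\hat u\in\mathcal Q$ solve the linear system
$$\hat N^{-1}D^\top A_q(Y-D\hat u)=\varepsilon^2\langle q,\hat u\rangle\qquad\text{for all }q\in\mathcal Q.\tag{2.2}$$
Let $\hat\tau_\varepsilon$ be $\hat u(x)$ clipped to $[-L,L]$, where $L$ is the bound in Assumption 3.1 below. Set $\hat\tau_\varepsilon=0$ if $\hat N=0$ or the system is singular.

Third, we choose $\varepsilon$ from the covariates. Define
$$\Gamma(q,u)=\sum_{i,j\in I}\Pi_{ij}^2\,q(X_i)u(X_j),\qquad G(u)=\frac{\Gamma(u,u)}{\hat N}+\varepsilon^2\|u\|^2 .$$
The matrix with entries $\Pi_{ij}^2$ is positive semidefinite by the Schur product theorem, so $G$ is a positive definite quadratic form. With $|u|_n=|u(x)|\vee\max_{i\in I}|u(X_i)|$, set
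$$\Lambda=1\vee\max_{u\in\mathcal Q\setminus\{0\}}\frac{|u|_n^2}{G(u)},\qquad \mathrm{Cr}(\varepsilon)=\Lambda^{2+2s/(\alpha\wedge1)}\Big(\varepsilon^2+\frac1{\hat N}\Big),\tag{2.3}$$
and $\mathrm{Cr}(\varepsilon)=\infty$ if $\hat N=0$. Let $\hat\varepsilon$ be the largest minimizer of $\mathrm{Cr}$ over $\mathcal E=\{2^{-j}:0\le j\le\log_2n\}$. The tree outputs $\hat\tau_{\hat\varepsilon}$.

The forest estimator $\hat\tau_{\rm RF}(x)$ is the average of the outputs of $B\ge1$ trees. It uses $\alpha,\beta,\gamma$ and $L$, and no prior information about $\zeta$.

**Remark 2.1.** For $\gamma\le1$ the procedure is simple. Suppose leaf $j$ contains $n_{j1}$ treated and $n_{j0}$ control units from $I$, with outcome means $\bar Y_{j1}$ and $\bar Y_{j0}$. Then $\Lambda=1$ and
$$\hat u=\frac{\sum_jw_j(\bar Y_{j1}-\bar Y_{j0})}{\sum_jw_j+\varepsilon^2\hat N},\qquad w_j=\frac{n_{j1}n_{j0}}{n_{j1}+n_{j0}},$$
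where the sums run over the leaves containing both arms.

**Remark 2.2.** This is not the estimator of Huo, Fan and Han, who grow separate trees in the two arms and impute an outcome for every unit. Here the arms share a tree, as in Wager and Athey (2018), and a unit that is alone in its leaf gets no weight.

**Remark 2.3.** Equation (2.2) is a residual-on-residual equation (Robinson, 1988; Athey, Tibshirani and Wager, 2019; Nie and Wager, 2021; Kennedy, 2023). That projections give a bias of product form goes back to Donald and Newey (1994). Close pairs were used by Robins et al. (2008), Shen et al. (2020) and Gao and Han (2020). A block of $\Pi$ of rank one gives the same kind of contrast as a stencil of Hou and Li (2026). We add the ridge term and the rule (2.3) to handle singular and nearly singular designs.

## 3 Theory

Let $\mathcal H(t,L)$ be the class of functions on a cube whose partial derivatives of orders $0,\dots,k=\lceil t\rceil-1$ are bounded by $L$, and whose derivatives of order $k$ are $(t-k)$-Hölder with constant $L$. Fix $\alpha,\beta,\gamma>0$, $L\ge1$, $\eta\in(0,1/4]$ and $\rho\in(0,1/2]$.

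**Assumption 3.1.**

(i) $D$ is independent of $(Y(0),Y(1))$ given $X$, and $\eta\le e\le1-\eta$.

(ii) $\mathrm E[Y^2\mid X,D]\le L^2$.

(iii) On $[0,1]^d$, $e\in\mathcal H(\alpha,L)$, $\mu_0\in\mathcal H(\beta,L)$ and $\tau\in\mathcal H(\gamma,L)$.

Let $\mathcal P(\zeta)$ be the set of distributions that satisfy Assumption 3.1 and have covariate law $\zeta$. Define
$$R_n(\zeta,x)=\inf_{\hat\tau}\sup_{\mathcal P(\zeta)}\mathrm E\{\hat\tau-\tau(x)\}^2,\qquad R_n^{\rm RF}(\zeta,x)=\sup_{\mathcal P(\zeta)}\mathrm E\{\hat\tau_{\rm RF}(x)-\tau(x)\}^2 .$$
The estimators in the infimum may depend on $\zeta$.

The next two assumptions concern the trees.

**Assumption 3.2.**

(i) Every split cuts a side that is at least $\rho$ times as long as the longest side of the node. Each child receives at least a fraction $\rho$ of that side.

(ii) The splits are functions of $X_1,\dots,X_n$ and of a randomization independent of the sample.

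**Assumption 3.3.** The splits are functions of the randomization alone.

**Remark 3.1.** Assumption 3.2(i) enforces shape regularity in the sense of Bettinger, Portier and Saumard (2025). It does not refer to $\zeta$ and requires no minimum leaf occupancy. Assumption 3.3 is the extreme honesty condition of Huo, Fan and Han. Our upper bounds hold for every value of the randomization. They therefore also cover trees fitted to the outcomes of a separate sample by any rule obeying Assumption 3.2(i).

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,\alpha,\beta,\gamma,L,\eta,\rho$, and on $C_0$ when Assumption 3.4 below is in force.

With $W$ and $\delta$ as in (2.1), define
$$N(\varepsilon)=n\int_W\min\big\{1,\ n\zeta\big(W\cap\mathbb B(y,\delta)\big)\big\}\,\zeta(\mathrm dy)\tag{3.1}$$
and
$$\varepsilon_n(\zeta,x)=\inf\{\varepsilon\in(0,1]:\varepsilon^2N(\varepsilon)\ge1\},\qquad \inf\emptyset=1 .$$
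Up to constants, $N(\varepsilon)$ is the expected number of units in the window that have another such unit within distance $\delta$. It is nondecreasing in $\varepsilon$ and at most $n$, so $\varepsilon_n\ge n^{-1/2}$.

**Theorem 3.1 (MSE for every covariate law).** *Let $\gamma\le1$ and $\alpha,\beta>0$, and let Assumptions 3.2 and 3.3 hold. For every probability measure $\zeta$ on $[0,1]^d$, every $x\in\operatorname{supp}\zeta$, every $n\ge2$ and every $B\ge1$,*
$$c\,\varepsilon_n(\zeta,x)^2\le R_n(\zeta,x)\le R_n^{\rm RF}(\zeta,x)\le C\,\varepsilon_n(\zeta,x)^2 .$$
*If $\alpha+\beta\ge\gamma$, Assumption 3.3 is not needed.*

The law may have atoms, may mix components of different dimensions, and may change with $n$. As an example, suppose that $\zeta(\mathbb B(y,t))\asymp t^m$ for $y\in\operatorname{supp}\zeta$ and $t\le1$, where $m>0$ need not be an integer. Then $N(\varepsilon)\asymp nh^m\min(1,n\delta^m)$, and both risks are of order
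$$n^{-\frac{2\gamma}{2\gamma+m}}\ \vee\ n^{-\frac4{2+m/\gamma+m/s}} .$$

We turn to approximate manifolds and allow any $\gamma$. For an integer $1\le m\le d$ and $\sigma\in[0,1]$, let $T_\sigma=[-1,1]^m\times[-\sigma,\sigma]^{d-m}$.

**Assumption 3.4.** There are $C_0\ge1$ and a map $\Phi:[-1,1]^d\to\mathbb R^d$ with the following properties.

(i) The coordinates of $\Phi$ belong to $\mathcal H(\gamma\vee1,C_0)$, and $|\Phi(t)-\Phi(t')|\ge|t-t'|/C_0$.

(ii) $x\in\Phi(T_\sigma)$.

(iii) $C_0^{-1}\nu\le\zeta\le C_0\nu$ on Borel subsets of $\mathbb B(x,1/C_0)$, where $\nu$ is the image under $\Phi$ of the uniform law on $T_\sigma$.

**Remark 3.2.** Near $x$, the covariates fill a tube of thickness $\sigma$ around an $m$-dimensional manifold. The density need not be continuous, and $x$ may lie anywhere in the tube. The functions $e,\mu_0,\tau$ may vary across the tube as well as along it. Our constants do not depend on $\sigma$, and the forest is not given $m$, $\sigma$ or $\Phi$. The model of Huo, Fan and Han is covered with $\sigma=0$, after rescaling the covariates and extending their Lipschitz functions to the cube.

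Put $n_\sigma=n/\sigma^{d-m}$, read as $n$ if $m=d$ and as $\infty$ if $m<d$ and $\sigma=0$.

**Theorem 3.2 (MSE near a manifold).** *Let $\alpha,\beta\le1$ and $\gamma>0$, and let Assumptions 3.2–3.4 hold. For all $n\ge2$, $B\ge1$ and $\sigma\in[0,1]$, both $R_n(\zeta,x)$ and $R_n^{\rm RF}(\zeta,x)$ are of order*
$$\max\Big\{n^{-\frac2{2+m/\gamma}},\ \ n_\sigma^{-\frac2{2+d/\gamma}},\ \ n^{-\frac4{2+m/\gamma+m/s}},\ \ (nn_\sigma)^{-\frac2{2+m/\gamma+d/s}},\ \ n_\sigma^{-\frac4{2+d/\gamma+d/s}}\Big\}.\tag{3.2}$$

The first two terms come from the usual bias–variance balance for regression on the tube. The third and fifth have the form of the rate of Kennedy et al. (2024) in dimensions $m$ and $d$. The fourth has no counterpart under (D) or (M). It arises when $\delta<\sigma<h$, so that the data are $m$-dimensional for smoothing the effect but $d$-dimensional for removing confounding.

For nuisance functions of arbitrary smoothness, define
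$$\varepsilon^*=n^{-\frac\gamma{2\gamma+m}}\vee n_\sigma^{-\frac\gamma{2\gamma+d}},\qquad \bar\varepsilon=n^{-s/m}\vee n_\sigma^{-s/d}.$$
Here $\varepsilon^*$ is the regression rate, and $\bar\varepsilon^{1/s}$ is the typical distance between neighboring units.

**Theorem 3.3 (Sharp thresholds at all smoothness levels).** *Let $\alpha,\beta,\gamma>0$, and let Assumptions 3.2 and 3.4 hold. Then*
$$(\varepsilon^*)^2\lesssim R_n(\zeta,x)\le R_n^{\rm RF}(\zeta,x)\lesssim(\varepsilon^*\vee\bar\varepsilon)^2.\tag{3.3}$$
*Now let $n\to\infty$ with $m$ and $C_0$ fixed, allowing $\zeta$, $x$ and $\sigma$ to vary.*

*(i) Each of $R_n$ and $R_n^{\rm RF}$ is $O((\varepsilon^*)^2)$ if and only if $\bar\varepsilon=O(\varepsilon^*)$.*

*(ii) For $m<d$, each of $R_n$ and $R_n^{\rm RF}$ is $O(n^{-2\gamma/(2\gamma+m)})$ if and only if*
$$s\ge\frac{m\gamma}{2\gamma+m}\quad\text{and}\quad\sigma=O(n^{-\theta}),\qquad \theta=\max\Big\{\frac1{2\gamma+m},\ \frac1{d-m}\Big(\frac{d\gamma}{s(2\gamma+m)}-1\Big)\Big\}.$$

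Part (ii) determines how far the manifold rate extends to approximate manifolds. The regression rate tolerates a tube as thick as the bandwidth $n^{-1/(2\gamma+m)}$. The CATE needs a polynomially thinner tube when $s<d\gamma/(2\gamma+d)$.

For example, take $d=5$, $m=1$, $\gamma=1$ and $\alpha=\beta=1/4$. The MSE $n^{-2/3}$ is attainable exactly when $\sigma=O(n^{-7/12})$. At $\sigma=n^{-1/3}$, we still have $(\varepsilon^*)^2=n^{-2/3}$, but the minimax MSE for the CATE is of order $n^{-20/39}$.

**Remark 3.3.** The restriction $\alpha,\beta\le1$ cannot be deleted from Theorem 3.2. Let $m=d$, $\alpha\vee\beta>1$ and $\alpha+\beta<d\gamma/(2\gamma+d)$. By Hou and Li (2026, Theorem 3.2), every estimator is then polynomially slower than (3.2) in the worst case over unknown densities bounded above and below. For $m=d$, the upper rate in Theorem 3.2 and the threshold in Theorem 3.3(i) agree with theirs. Our addition in that case is that the lower bound holds for each density separately.

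## 4 A general framework

The upper bounds follow from a conditional inequality that needs neither trees nor an assumption on $\zeta$. Let $\mathcal F$ be generated by $X_1,\dots,X_n$ and a randomization independent of the sample.

**Assumption 4.1.** For each $\varepsilon\in\mathcal E$, the set $I$ is partitioned in an $\mathcal F$-measurable way into groups whose covariates have diameter at most $\delta$.

Define $\Pi$, $\hat\tau_\varepsilon$, $\mathrm{Cr}$ and $\hat\varepsilon$ as in Section 2, with groups in place of leaves.

**Theorem 4.1 (Conditional MSE).** *Under Assumptions 3.1 and 4.1,*
$$\mathrm E\big[\{\hat\tau_{\hat\varepsilon}-\tau(x)\}^2\mid\mathcal F\big]\lesssim1\wedge\min_{\varepsilon\in\mathcal E}\mathrm{Cr}(\varepsilon).$$

The lower bounds all follow from the next result.

**Theorem 4.2 (Lower bound for every law).** *For all $\alpha,\beta,\gamma>0$, every $\zeta$, every $x\in\operatorname{supp}\zeta$ and every $n\ge2$,*
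$$R_n(\zeta,x)\gtrsim\varepsilon_n(\zeta,x)^2 .$$

**Remark 4.1.** As in Robins et al. (2009) and Kennedy et al. (2024), the proof hides the target behind correlated random perturbations of the nuisance functions. It splits the sample into clusters of nearby points, as in Shen et al. (2020). The partition of unity and the tree counting are standard devices; see Aronow and Lopatto (2026) and Hou and Li (2026) for related recent lower bounds. To handle an arbitrary $\zeta$, we switch the perturbations off wherever $\zeta$ is dense. The clusters then stay small, and the units left exposed are already counted in $N(\varepsilon)$.

## 5 Discussions

For effects that are at most Lipschitz, ignorance of the covariate law costs only a constant factor, whatever that law is. Adaptation to manifolds is one instance of this fact. The result can be sensitive to small departures from a manifold, because confounding is removed at a finer scale than the one at which the effect is smoothed.

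Several questions remain. We have not determined the rate on a tube when $\alpha\vee\beta>1$ and $\bar\varepsilon/\varepsilon^*\to\infty$. There we prove only the lower bound (3.2) and the upper bound (3.3), and for $m=d$ the estimator of Hou and Li improves on the latter. Our forest takes the smoothness orders as inputs, and its constants depend on $d$. Its splits may not use the treatments or outcomes of the estimation sample. Finally, we prove no central limit theorem for it.

## A Key lemmas

Fix $\varepsilon$ and use the notation (2.1). Put $r=\binom{d+\ell}{d}$ and $|u|_W=\sup_{W\cap\operatorname{supp}\zeta}|u|$. Almost surely, $|u|_n\le|u|_W$ for all $u$. The Euclidean norm on $\mathbb R^I$ is $\|\cdot\|_2$. The lemmas are proved in Section D.

**Lemma A.1.** *Under Assumption 3.2(i), the $\delta$-leaves form a finite partition of the cube. A ball of radius $2\delta$ meets at most $A_0=(6/\rho^2)^d$ of them.*

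**Lemma A.2.** *Under Assumption 4.1, the following hold conditionally on $\mathcal F$.*

*(i) $\|\Pi f\|_2^2\le(r+1)\hat N\max_if_i^2$ for every $f\in\mathbb R^I$.*

*(ii) $\|\Pi e\|_2\lesssim\hat N^{1/2}\delta^{\alpha\wedge1}$ and $\|\Pi e\|_2\|\Pi\mu_0\|_2\lesssim\hat N\varepsilon$, for $e$ and $\mu_0$ as in Assumption 3.1.*

*(iii) If the pairs $(D_i,Z_i)$ are independent and $\mathrm EZ_i^2\le K^2$, then $\operatorname{Var}(D^\top A_qZ)\lesssim K^2|q|_n^2\hat N$.*

**Lemma A.3.** *Let $\ell=0$ and $n\ge2$. Fix a nonrandom tree satisfying Assumption 3.2(i), with $\delta$-leaves $\mathcal C_j$. Put $t_j=n\zeta(\mathcal C_j\cap W)$ and $S=\sum_jt_j(1\wedge t_j)$. Then:*

*(i) $N(\varepsilon)/(2A_0)\le S\le N(\varepsilon)$.*

*(ii) $\mathrm E\,\Gamma(u,u)\ge\frac n8\sum_j(1\wedge t_j)\int_{\mathcal C_j\cap W}u^2\,\mathrm d\zeta$.*

*(iii) $\operatorname{Var}\Gamma(q,u)\le49\,S\,|q|_W^2|u|_W^2$.*

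*(iv) $S/16\le\hat N\le2S$ with probability at least $1-C/S$.*

For $0<t\le1$, define $V(t)=t^m\min(1,t/\sigma)^{d-m}$, with $t/0=\infty$. Equivalently, $nV(t)=\min(nt^m,n_\sigma t^d)$.

**Lemma A.4.** *Let Assumption 3.4 hold, and let $h\le1/(2C_0)$. Then:*

*(i) $\zeta(W)\asymp V(h)$ and $N(\varepsilon)\asymp nV(h)\min\{1,nV(\delta)\}$.*

*(ii) For every tree satisfying Assumption 3.2(i), at most $J:=CV(h)/V(\delta)$ of the $\delta$-leaves meet $W\cap\operatorname{supp}\zeta$.*

*(iii) There is a constant $c_1>0$ such that, for all $u\in\mathcal Q$,*
$$\frac1{\zeta(W)}\int_Wu^2\,\mathrm d\zeta+\varepsilon^2\|u\|^2\ge c_1|u|_W^2 .$$

**Lemma A.5.** *Let $\Gamma'$ be a random positive semidefinite symmetric bilinear form on $\mathcal Q$, and let $S>0$. Suppose that, for all $q,u\in\mathcal Q$,*
$$\operatorname{Var}\Gamma'(q,u)\lesssim S|q|_W^2|u|_W^2,\qquad \mathrm E\,\Gamma'(u,u)+S\varepsilon^2\|u\|^2\gtrsim S|u|_W^2 .$$
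*Then, with probability at least $1-C/S$, we have $\Gamma'(u,u)+S\varepsilon^2\|u\|^2\gtrsim S|u|_W^2$ simultaneously for all $u\in\mathcal Q$.*

## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

All moments and probabilities in this proof are conditional on $\mathcal F$. The squared error never exceeds $4L^2$, and $\hat\varepsilon$ is $\mathcal F$-measurable. It therefore suffices to bound the MSE of $\hat\tau_\varepsilon$ by $C\,\mathrm{Cr}(\varepsilon)$ for a fixed $\varepsilon$ with $\hat N\ge1$.

Let $u^*\in\mathcal Q$ be the Taylor polynomial of $\tau$ at $x$. Then $u^*(x)=\tau(x)$, $\|u^*\|\lesssim1$, and $|\tau(X_i)-u^*(X_i)|\lesssim h^\gamma=\varepsilon$ for $i\in I$. Define
$$H(q,u)=\frac{D^\top A_q(Du)}{\hat N}+\varepsilon^2\langle q,u\rangle,\qquad \Psi(q)=\frac{D^\top A_q(Y-Du^*)}{\hat N}-\varepsilon^2\langle q,u^*\rangle .$$
Equation (2.2) says that $H(q,\hat u-u^*)=\Psi(q)$ for all $q$.

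Let $q_1,\dots,q_p$ be a basis of $\mathcal Q$ that is orthonormal for $G$. Then $|q_j|_n^2\le\Lambda$ and $\varepsilon\|q_j\|\le1$. We repeatedly use
$$|f^\top A_qg|\le|q|_n\|\Pi f\|_2\|\Pi g\|_2.\tag{B.1}$$

**Part I: the size of $\Psi$.** Write $Y-Du^*=\mu_0+D(\tau-u^*)+U$, where $U$ has mean zero given all the treatments. Then
$$\mathrm E\,D^\top A_q(Y-Du^*)=e^\top A_q\mu_0+\mathrm E\,D^\top A_q\{D(\tau-u^*)\}.$$
By (B.1) and Lemma A.2(i)–(ii), both terms are at most $C|q|_n\hat N\varepsilon$ in absolute value. Also $\varepsilon^2|\langle q_j,u^*\rangle|\lesssim\varepsilon$. Lemma A.2(iii) gives $\operatorname{Var}\Psi(q_j)\lesssim\Lambda/\hat N$. Hence
$$\mathrm E\sum_j\Psi(q_j)^2\lesssim\Lambda(\varepsilon^2+1/\hat N).\tag{B.2}$$

**Part II: invertibility.** Put $v=e(1-e)\ge\eta/2$. Since $(A_u)_{jj}=\sum_i\Pi_{ij}^2u_i$,
$$\mathrm E\,D^\top A_u(Du)=\sum_{i,j}\Pi_{ij}^2u_iu_jv_j+e^\top A_u(eu).$$
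The last term is at most $C\hat N\delta^{\alpha\wedge1}|u|_n^2$ in absolute value, by (B.1) and Lemma A.2.

In the sum, replace $v_j$ by the value of $v$ at one fixed member of the group containing $j$. Since $\sum_{i,j}\Pi_{ij}^2=\hat N$, this changes the sum by at most $C\hat N\delta^{\alpha\wedge1}|u|_n^2$. Each block of the matrix $(\Pi_{ij}^2)$ is positive semidefinite, so the new sum is at least $(\eta/2)\Gamma(u,u)$. Therefore
$$\mathrm E\,H(u,u)\ge\big(\eta/2-C_1\Lambda\delta^{\alpha\wedge1}\big)G(u)$$
for a constant $C_1$.

If $C_1\Lambda\delta^{\alpha\wedge1}>\eta/4$, then $\Lambda^{s/(\alpha\wedge1)}\varepsilon\gtrsim1$. In that case $\mathrm{Cr}(\varepsilon)\gtrsim1$ and the claim is trivial. Otherwise $\mathrm EH(u,u)\ge\eta G(u)/4$. Lemma A.2(iii) gives $\operatorname{Var}H(q_j,q_k)\lesssim\Lambda^2/\hat N$. Apply Chebyshev's inequality to these $p^2$ entries. Outside an event of probability at most $C\Lambda^2/\hat N$,
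$$H(u,u)\ge\eta\,G(u)/8\qquad\text{for all }u\in\mathcal Q.\tag{B.3}$$

**Part III: conclusion.** On the event (B.3), the system is nonsingular. The difference $w=\hat u-u^*$ satisfies
$$\frac\eta8G(w)\le\Psi(w)\le G(w)^{1/2}\Big\{\sum_j\Psi(q_j)^2\Big\}^{1/2},\qquad w(x)^2\le\Lambda G(w).$$
Clipping does not increase the error. Combining (B.2) with the probability of the exceptional event, the MSE is at most $C\Lambda^2(\varepsilon^2+1/\hat N)\le C\,\mathrm{Cr}(\varepsilon)$. ∎

### B.2 Proof of Theorem 4.2

Take $\varepsilon=\varepsilon_n/2$ and write $N=N(\varepsilon)$, so that $\varepsilon^2N<1$. Let $\varphi(y)=\varphi_0((y-x)/h)$, where $\varphi_0$ is a fixed smooth function with values in $[0,1]$, supported in $\mathbb B(0,1/2)$, with $\varphi_0(0)=1$. In the models below, the potential outcomes take values $\pm1$, have conditional means $\mu_0,\mu_1$, and are independent of $D$ given $X$.

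We construct two priors on $\mathcal P(\zeta)$ under which $\tau(x)$ takes two opposite values of size $\Delta\asymp\varepsilon$. Let $P_+$ and $P_-$ be the resulting laws of the sample, and put $\mathsf H^2=\int(\sqrt{\mathrm dP_+}-\sqrt{\mathrm dP_-})^2$. Since $(t-\Delta)^2+(t+\Delta)^2\ge2\Delta^2$ for all $t$,
$$R_n\ge\Delta^2\int\min(\mathrm dP_+,\mathrm dP_-)\ge\Delta^2(1-\mathsf H).$$
It suffices to achieve $\mathsf H\le1/2$. Below, $\kappa\in(0,1)$ is a small constant.

**Part I: $\alpha+\beta\ge\gamma$.** Here $\delta=h$. Put $M'=n\zeta(\mathbb B(x,h/2))$. Definition (3.1) gives $N\ge M'(1\wedge M')$, so $\varepsilon^2M'\le\varepsilon^2(1\vee N)\le1$. Take $e=1/2$, $\mu_0=0$ and $\tau=\pm\kappa\varepsilon\varphi$. For small $\kappa$, both models belong to $\mathcal P(\zeta)$, and $\mathsf H^2\lesssim\kappa^2\varepsilon^2M'\le\kappa^2$. This settles the case.

**Part II: the priors when $s=\alpha+\beta<\gamma$.** Fix a smooth $\psi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\psi(\cdot-z)^2=1$. To obtain one, take a bump that is positive on $[-1/2,1/2]^d$ and divide it by the square root of the sum of its squared translates.

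The function $\psi_z(y)=\psi(4y/\delta-z)$ is supported in an open cube $Q_z$ of side $\delta/2$. Each point lies in at most $2^d$ of these cubes. Keep only the cubes that meet $\mathbb B(x,h/2)$; they are contained in $W$. Call a kept cube *light* if $n\zeta(Q_z)\le c_0$, and *heavy* otherwise. The constant $c_0\le2^{-d}$ is chosen in Part IV.

With independent uniform signs $\lambda_z$, put
$$\xi=\sum_{z\text{ light}}\lambda_z\psi_z,\qquad a=\kappa\delta^\alpha,\qquad b=\kappa\delta^\beta .$$
Thus $ab=\kappa^2\varepsilon$ and $|\xi|\le2^{d/2}$. The two priors are
$$e=\frac{1+a\xi}2,\qquad \mu_0=\pm b\varphi(\xi+a),\qquad \mu_1=\pm b\varphi(\xi-a),$$
so that $\tau=\mp2\kappa^2\varepsilon\varphi$.

Derivatives of order $j$ are $O(\delta^{-j})$ for $\xi$ and $O(h^{-j})$ for $\varphi$. Since $\delta\le h$ and $\varepsilon=h^\gamma$, the Hölder conditions hold for small $\kappa$ and all signs. We may also arrange that $|a\xi|,|\mu_0|,|\mu_1|\le1/2$. All these models then belong to $\mathcal P(\zeta)$.

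Put $T=2D-1$. Given $X$ and the signs, the density of $(T,Y)$ relative to the uniform law on $\{-1,1\}^2$ is
$$(1+a\xi T)\{1\pm b\varphi Y(\xi-aT)\}\ \ge\ 1/4.\tag{B.4}$$

**Part III: the contribution of one cluster.** Condition on the covariates, which have the same law under $P_+$ and $P_-$. Join two units if some light cube contains both. Different connected components involve disjoint sets of signs, so they are independent under both mixtures. The conditional squared Hellinger distance is therefore at most the sum of those of the components.

For a single unit, averaging (B.4) over the signs gives
$$1\pm ab\,\varphi\,\Big(\sum_{z\text{ light}}\psi_z^2-1\Big)TY .$$
This equals $1$ unless the unit lies in a heavy cube. In that case the unit contributes at most $C(ab)^2$. On a heavy cube, the integrand in (3.1) is at least $c_0$. The expected number of units in heavy cubes is thus at most $N/c_0$.

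For a component with $k\ge2$ units, the two densities are $g(a,b)$ and $g(a,-b)$, where
$$g(a,b)=\mathrm E_\lambda\prod_i(1+a\xi_iT_i)\{1+b\varphi_iY_i(\xi_i-aT_i)\}.$$
View $g$ as a polynomial in $(a,b)$. The absolute values of its coefficients sum to at most $C_2^k$, where $C_2=(1+2^{d/2})(2+2^{d/2})$.

Reversing all the signs shows that $g(-a,-b)=g(a,b)$. Every monomial that is odd in $b$ is therefore also odd in $a$, and so is divisible by $ab$. It follows that
$$|g(a,b)-g(a,-b)|\le2C_2^k\,ab .$$
Both densities are at least $4^{-k}$. The component thus contributes at most $C_3^k(ab)^2$, where $C_3=4C_2^2$.

**Part IV: counting clusters.** Let $\pi(y)$ be the $\zeta$-mass of the union of the light cubes containing $y$. It vanishes outside $W$, and
$$n\pi(y)\le\min\big\{2^dc_0,\ n\zeta(W\cap\mathbb B(y,\delta))\big\}.$$
In particular, $n^2\int\pi\,\mathrm d\zeta\le N$.

Fix a spanning tree on $k$ given units. Integrate out vertices of degree one until a single edge remains. This shows that all its edges are present with probability at most $(2^dc_0/n)^{k-2}\int\pi\,\mathrm d\zeta$. By Cayley's formula there are $k^{k-2}$ spanning trees. The expected number of components of size $k$ is therefore at most
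$$\binom nk k^{k-2}\Big(\frac{2^dc_0}n\Big)^{k-2}\int\pi\,\mathrm d\zeta\le3^k(2^dc_0)^{k-2}N .$$

Choose $c_0$ so that $3C_32^dc_0=1/2$. Averaging over the covariates gives
$$\mathsf H^2\le(ab)^2N\Big\{\frac C{c_0}+\sum_{k\ge2}(3C_3)^k(2^dc_0)^{k-2}\Big\}\lesssim\kappa^4\varepsilon^2N\le\kappa^4 .$$
A small enough $\kappa$ gives $\mathsf H\le1/2$. ∎

## C Proofs in Section 3

By Jensen's inequality, it suffices to prove the upper bounds for one tree. Under Assumption 3.3 we condition on the randomization and treat the tree as fixed. By Theorem 4.1, the MSE is at most $C\varepsilon^2$ for any nonrandom $\varepsilon\in\mathcal E$ such that
$$\mathrm P\big(\Lambda\le C\ \text{ and }\ \hat N\ge c\varepsilon^{-2}\big)\ge1-C\varepsilon^2.\tag{C.1}$$
The loss is bounded, so we may assume that the claimed rate is smaller than any given constant.

### C.1 Proof of Theorem 3.1

The lower bound is Theorem 4.2. For the upper bound, take $\varepsilon\in\mathcal E\cap(\varepsilon_n,2\varepsilon_n]$. Then $N(\varepsilon)\ge\varepsilon^{-2}$. Here $\ell=0$ and $\mathcal Q$ consists of the constants. Since $\Gamma(1,1)=\hat N$, we have $\Lambda=1$ whenever $\hat N>0$. Lemma A.3(i) and (iv) now give (C.1).

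Suppose next that $\alpha+\beta\ge\gamma$ and that the tree depends on the covariates. Then $\delta=h$, so Lemma A.1 gives $\hat N\ge|I|-A_0$. The binomial variable $|I|$ has mean $M=n\zeta(W)\ge N(\varepsilon)\ge\varepsilon^{-2}$, and we may assume $M\ge4A_0$. Chebyshev's inequality gives $\mathrm P(\hat N<M/4)\le4/M$. Again (C.1) holds. ∎

### C.2 Proof of Theorem 3.2

**Part I: the rate.** This part is valid for all $\alpha,\beta,\gamma>0$. Put
$$F(\varepsilon)=\varepsilon^2\,nV(h)\min\{1,nV(\delta)\}.$$
Expanding the minima gives
$$F(\varepsilon)=\varepsilon^2\min\big\{nh^m,\ n_\sigma h^d,\ n^2h^m\delta^m,\ nn_\sigma h^m\delta^d,\ n_\sigma^2h^d\delta^d\big\}.$$
The sixth product, $nn_\sigma h^d\delta^m$, is at least the fourth because $\delta\le h$. Let $\varepsilon_F$ solve $F(\varepsilon)=1$. It is the largest of the five individual solutions, so $\varepsilon_F^2$ equals (3.2).

Since $n_\sigma\ge n$, $\varepsilon_F$ tends to zero uniformly in $\sigma$. Lemma A.4(i) gives $\varepsilon^2N(\varepsilon)\asymp F(\varepsilon)$ for small $\varepsilon$. Also $F(K\varepsilon)\ge K^2F(\varepsilon)$ for $1\le K\le1/\varepsilon$. Hence $\varepsilon_n\asymp\varepsilon_F$ for large $n$. The same holds for bounded $n$, because both numbers lie in $[n^{-1/2},1]$. Theorem 4.2 yields
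$$R_n\gtrsim\varepsilon_F^2.\tag{C.2}$$

**Part II: the upper bound.** Here $\ell=0$. Take $\varepsilon\in\mathcal E\cap(\varepsilon_n,2\varepsilon_n]$ and put $M=n\zeta(W)$. Let $S$, $J$ and $c_1$ be as in Lemmas A.3 and A.4. Then $S\asymp N(\varepsilon)\ge\varepsilon^{-2}$.

The leaves with $t_j<c_1M/(2J)$ have $\sum t_j\le c_1M/2$. Discard them in Lemma A.3(ii), and put $S'=\frac M8\min\{1,c_1M/(2J)\}$. Using Lemma A.4(iii), we get
$$\mathrm E\,\Gamma(u,u)\ge S'\Big(\frac1{\zeta(W)}\int_Wu^2\,\mathrm d\zeta-\frac{c_1}2|u|_W^2\Big)\ge S'\Big(\frac{c_1}2|u|_W^2-\varepsilon^2\|u\|^2\Big).$$

Since $M/J\asymp nV(\delta)$, Lemma A.4(i) gives $S'\asymp S$. Together with Lemma A.3(iii), this verifies the hypotheses of Lemma A.5 for $\Gamma$. By that lemma and Lemma A.3(iv), with probability at least $1-C/S$,
$$\hat N\asymp S\qquad\text{and}\qquad G(u)\gtrsim|u|_W^2\ge|u|_n^2\quad\text{for all }u\in\mathcal Q .$$
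This gives (C.1). ∎

### C.3 Proof of Theorem 3.3

The number $\varepsilon^*$ solves $\varepsilon^2nV(\varepsilon^{1/\gamma})=1$, and $\bar\varepsilon$ solves $nV(\varepsilon^{1/s})=1$. We also have
$$K^mV(t)\le V(Kt)\le K^dV(t)\qquad(1\le K\le1/t).\tag{C.3}$$

**Part I: proof of (3.3).** The lower bound follows from (C.2), because $\varepsilon_F\ge\varepsilon^*$.

For the upper bound, let $K$ be a large constant. Take $\varepsilon\in\mathcal E$ between $K(\varepsilon^*\vee\bar\varepsilon)$ and twice that value. By Lemma A.4 and (C.3),
$$M=n\zeta(W)\gtrsim\varepsilon^{-2},\qquad J/M\lesssim1/\{nV(\delta)\}\le K^{-m/s},$$
with constants that do not depend on $K$.

Let $\Pi'=\mathrm{Id}-\Pi$. Its rank is at most $rJ$, however the tree depends on the covariates. We have $\Pi_{ij}^2=\mathbf 1_{i=j}(1-2\Pi'_{ii})+(\Pi'_{ij})^2$, and the last term defines a positive semidefinite matrix. Therefore
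$$\Gamma(u,u)\ge\sum_{i\in I}u(X_i)^2-2rJ|u|_W^2,\qquad |I|-rJ\le\hat N\le|I|.\tag{C.4}$$

The form $\Gamma'(q,u)=\sum_{i\in I}q(X_i)u(X_i)$ does not involve the tree. It has mean $n\int_Wqu\,\mathrm d\zeta$ and variance at most $M|q|_W^2|u|_W^2$. Apply Lemma A.4(iii), Lemma A.5 with $S=M$, and Chebyshev's inequality. With probability at least $1-C/M$,
$$M/2\le|I|\le2M,\qquad \Gamma'(u,u)+M\varepsilon^2\|u\|^2\ge cM|u|_W^2\quad\text{for all }u\in\mathcal Q .$$
Choose $K$ so that $2rJ\le(c\wedge1)M/2$. On this event, (C.4) gives $\hat N\asymp M$ and $\Lambda\lesssim1$. Thus (C.1) holds.

**Part II: proof of (i).** Sufficiency follows from (3.3). Conversely, suppose that either risk is $O((\varepsilon^*)^2)$. By (C.2), $\varepsilon^*\le\varepsilon_F\le K\varepsilon^*$ for some constant $K$. Then (C.3) gives
$$1=F(\varepsilon_F)\le K^{2+d/\gamma}\,nV(\varepsilon_F^{1/s}).$$
If $\bar\varepsilon\ge\varepsilon_F$, then (C.3) also gives $nV(\varepsilon_F^{1/s})\le(\varepsilon_F/\bar\varepsilon)^{m/s}$. Hence in all cases $\bar\varepsilon=O(\varepsilon_F)=O(\varepsilon^*)$.

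**Part III: proof of (ii).** Put $\varepsilon_0=n^{-\gamma/(2\gamma+m)}\le\varepsilon^*$. By (3.3) and (i), either risk is $O(\varepsilon_0^2)$ exactly when $\varepsilon^*\vee\bar\varepsilon=O(\varepsilon_0)$. This amounts to three conditions:
$$n^{-s/m}=O(\varepsilon_0),\qquad n_\sigma^{-\gamma/(2\gamma+d)}=O(\varepsilon_0),\qquad n_\sigma^{-s/d}=O(\varepsilon_0).$$
The first is $s\ge m\gamma/(2\gamma+m)$. Substituting $n_\sigma=n/\sigma^{d-m}$ in the other two gives the two exponents in the definition of $\theta$. ∎

## D Proofs of lemmas in Section A

### D.1 Proof of Lemma A.1

Suppose that every side of a node is at least $\rho^2$ times its diameter, as holds at the root. By Assumption 3.2(i), every side of either child is then at least $\rho^2$ times the diameter of the parent. The property therefore passes to all nodes. Volumes decay geometrically with depth, so diameters do too, and the $\delta$-leaves form a finite partition.

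A $\delta$-leaf is either the root or has a parent of diameter greater than $\delta$. Its volume is thus at least $(\rho^2\delta)^d$. The leaves that meet a ball of radius $2\delta$ lie in a cube of side $6\delta$. Comparing volumes gives the bound. ∎

### D.2 Proof of Lemma A.2

(i) A block of $\Pi$ of rank $j\ge1$ has at most $j+r\le(r+1)j$ rows. So $\Pi f$ depends on at most $(r+1)\hat N$ coordinates of $f$. The claim follows because $\Pi$ is a contraction.

(ii) Put $\alpha'=\alpha\wedge(\ell+1)$ and $\beta'=\beta\wedge(\ell+1)$. In each group, $e$ is within $C\delta^{\alpha'}$ of a Taylor polynomial of degree at most $\ell$, which $\Pi$ annihilates. By (i), $\|\Pi e\|_2\lesssim\hat N^{1/2}\delta^{\alpha'}$. In the same way, $\|\Pi\mu_0\|_2\lesssim\hat N^{1/2}\delta^{\beta'}$. Now use $\alpha'\ge\alpha\wedge1$ and $\alpha'+\beta'\ge s$.

(iii) Write $A=A_q$, $z=\mathrm EZ$, $\tilde Z=Z-z$ and $\tilde D=D-e$. Then
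$$D^\top AZ=e^\top Az+\tilde D^\top Az+e^\top A\tilde Z+\tilde D^\top A\tilde Z .$$
The two linear terms have variances at most $\|Az\|_2^2$ and $K^2\|Ae\|_2^2$. Both are at most $CK^2|q|_n^2\hat N$ by (i). The last term equals
$$\sum_iA_{ii}\tilde D_i\tilde Z_i+\sum_{i<j}A_{ij}(\tilde D_i\tilde Z_j+\tilde D_j\tilde Z_i).$$
These summands are uncorrelated, and $|\tilde D_i|\le1$. The variance is therefore at most $CK^2\sum_{i,j}A_{ij}^2\le CK^2|q|_n^2\hat N$. ∎

### D.3 Proof of Lemma A.3

(i) For $y\in\mathcal C_j$ we have $\mathcal C_j\subset\mathbb B(y,\delta)$, which gives $S\le N(\varepsilon)$. Write $j\sim k$ if some point of $\mathcal C_j$ is within $\delta$ of some point of $\mathcal C_k$. This relation is symmetric, and by Lemma A.1 each index is related to at most $A_0$ indices. Hence
$$N(\varepsilon)\le\sum_{j\sim k}t_j(1\wedge t_k)\le\sum_{j\sim k}\{t_j(1\wedge t_j)+t_k(1\wedge t_k)\}\le2A_0S .$$

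(ii) Suppose a leaf contains $k\ge1$ units of $I$. Its block of $\Pi$ has entries $\mathbf 1_{i=i'}-1/k$. With bars denoting averages over these units, its contribution to $\Gamma(q,u)$ is
$$\sum_iq_iu_i-2\,\overline{qu}+\bar q\,\bar u.\tag{D.1}$$
This vanishes for $k=1$.

Given $k$, the covariates in leaf $j$ are independent draws from $\zeta$ conditioned on $\mathcal C_j\cap W$. Let $\omega_j$ be the mean of $u^2$ under that law. Since $\mathrm E[\bar u^2\mid k]\ge\omega_j/k$, the conditional mean of (D.1) at $q=u$ is at least
$$(k-2+1/k)\,\omega_j\ge(k-1)\,\omega_j/2 .$$

The count $k$ is binomial with mean $t=t_j$, so $\mathrm E(k-1)_+=t-1+(1-t/n)^n$. For $t\le2$, this is at least $t-1+(1-t/2)^2=t^2/4$. For $t>2$, it is at least $t/2$. In both cases it is at least $t(1\wedge t)/4$. Summing over the leaves proves (ii).

(iii) We use the Efron–Stein inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $Z$ is a square-integrable function of independent variables $X_1,\dots,X_n$, and $Z^{(i)}$ is a square-integrable function of all of them except $X_i$, then $\operatorname{Var}Z\le\sum_i\mathrm E(Z-Z^{(i)})^2$.

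Take $Z=\Gamma(q,u)$, and let $Z^{(i)}$ be its value after deleting unit $i$. By (D.1), $|Z-Z^{(i)}|\le7|q|_W|u|_W$. The difference is zero unless $i\in I$ shares its leaf with another unit of $I$. By a union bound, the expected number of such units is at most $S$. This proves (iii).

(iv) We have $\hat N=\Gamma(1,1)$, so (ii) gives $\mathrm E\hat N\ge S/8$. Also $\hat N$ is at most the number of units just counted, so $\mathrm E\hat N\le S$. Apply (iii) and Chebyshev's inequality. ∎

### D.4 Proof of Lemma A.4

Let $K\ge1$ be a constant bounding the Lipschitz constants of $\Phi$ and its inverse. Write $x=\Phi(t_0)$, and define the boxes
$$T^-=T_\sigma\cap\mathbb B(t_0,h/K),\qquad T^+=T_\sigma\cap\mathbb B(t_0,Kh).$$
Then $\Phi(T^-)\subset W\cap\operatorname{supp}\zeta\subset\Phi(T^+)$.

We use one elementary fact. If an interval of length $l$ is intersected with an interval of radius $l'$ centered at one of its points, the result has length between $l\wedge l'$ and $2(l\wedge l')$. Thus $T^-$ and $T^+$ both have $m$ sides of order $h$ and $d-m$ sides of order $h\wedge\sigma$.

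(i) Both boxes have probability of order $V(h)$ under the uniform law on $T_\sigma$. So $\zeta(W)\asymp V(h)$. By the same argument, $\zeta(W\cap\mathbb B(y,\delta))\lesssim V(\delta)$ for $y\in W\cap\operatorname{supp}\zeta$.

If $y=\Phi(t)$ with $t\in T^-$, then $W\cap\mathbb B(y,\delta)$ contains $\Phi(T^-\cap\mathbb B(t,\delta/K))$. Since $\delta\le h$, this set has mass of order $V(\delta)$. Inserting these bounds in (3.1) proves (i).

(ii) The box $T^+$ can be covered by
$$C(h/\delta)^m\{1\vee((h\wedge\sigma)/\delta)\}^{d-m}=CV(h)/V(\delta)$$
of its subsets of diameter at most $\delta/K$. Their images lie in balls of radius $\delta$. Apply Lemma A.1 to each ball.

(iii) Hölder classes on a cube are closed under products, up to constants. Hence $u\circ\Phi\in\mathcal H(\gamma,C\|u\|)$. Its Taylor polynomial $\tilde u$ at $t_0$ has degree less than $\gamma$ and satisfies $|u\circ\Phi-\tilde u|\lesssim\varepsilon\|u\|$ on $T^+$.

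Map $T^-$ onto a unit cube by translating and rescaling each coordinate, omitting the last $d-m$ coordinates if $\sigma=0$. This map sends $T^+$ into a cube of bounded size. All norms on polynomials of bounded degree are equivalent, so $\sup_{T^+}\tilde u^2$ is at most a constant times the average of $\tilde u^2$ over $T^-$. Consequently
$$|u|_W^2\lesssim\operatorname{avg}_{T^-}(u\circ\Phi)^2+\varepsilon^2\|u\|^2\lesssim\frac1{\zeta(W)}\int_Wu^2\,\mathrm d\zeta+\varepsilon^2\|u\|^2 .$$
The last step uses Assumption 3.4(iii) and part (i). ∎

### D.5 Proof of Lemma A.5

Consider the norm $\|u\|_*=|u|_W+\varepsilon\|u\|$. The hypothesis on the mean, together with $\mathrm E\Gamma'(u,u)\ge0$, gives
$$\mathrm E\Gamma'(u,u)+S\varepsilon^2\|u\|^2\ge cS\|u\|_*^2 .$$

Choose $q_1,\dots,q_p$ in the unit ball of $\|\cdot\|_*$ to maximize the absolute value of their determinant, where $p=\dim\mathcal Q$. This is an Auerbach basis: by Cramer's rule, the coordinates of any $u$ are at most $\|u\|_*$ in absolute value. Hence
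$$|\Gamma'(u,u)-\mathrm E\Gamma'(u,u)|\le\|u\|_*^2\sum_{j,k}|\Gamma'(q_j,q_k)-\mathrm E\Gamma'(q_j,q_k)| .$$
The sum has second moment at most $CS$. It therefore exceeds $cS/2$ with probability at most $C/S$, and the conclusion holds outside that event. ∎
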